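\documentclass{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\algopt}{\textsc{Preco-SGD}\xspace}
\newcommand{\algcons}{\textsc{Preco-Gossip}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\pX}{\mathsf{X}}
\newcommand{\pY}{\mathsf{Y}}
\newcommand{\pS}{\mathsf{S}}
\newcommand{\pU}{\mathsf{U}}
\newcommand{\sbar}{\overline{\sigma}}
\newcommand{\norm}[1]{\lVert#1\rVert}
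\newcommand{\lin}[1]{\langle#1\rangle}
\newcommand{\wn}[1]{[\![#1]\!]}
\DeclareMathOperator{\prog}{prog}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\bf Accelerated Gossip and Decentralized Stochastic Optimization\\ with Compressed Messages: Upper and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast $n$ nodes can minimize a smooth, strongly convex average of local objectives from stochastic gradients, when neighbors exchange only compressed messages. Let $\kappa$ be the condition number, $\delta$ the spectral gap of the network, $\omega\le1$ the quality of the (possibly biased) compressor, and $T_0:=\sqrt{\kappa}/(\omega\sqrt{\delta})$.

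We (i) give a method, \algopt, whose error after $T$ rounds is $\cO\bigl(1/(nT)+e^{-cT/T_0}+e^{-c\sqrt{T/T_0}}/T\bigr)$, with no bound on the gradients or on their dissimilarity. This improves the rates of \textsc{Choco-SGD} and its successors, and also the best rate we know of for uncompressed messages. We (ii) give a compressed gossip scheme, \algcons, that reaches accuracy $\epsilon$ in $\cO(\log(1/\epsilon)/(\omega\sqrt\delta))$ rounds. This removes a factor $\log(1/\delta)$ from the best previous bound. We (iii) prove lower bounds for zero-respecting algorithms that contain all three terms of the rate, including the stretched exponential. They match the rate up to absolute constants (also in the exponents) once $T\ge T_0\log^2(1/\delta)$, and for all $T\ge T_0$ when the gradients are exact.
\end{abstract}

\section{Introduction}

In \emph{decentralized} learning, the data stay on the devices that own them, and a common model is trained through messages between neighboring devices. The task is to solve
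\begin{align}
f^\star:=\min_{\xx\in\R^d}\Bigl[f(\xx):=\frac1n\sum_{i=1}^nf_i(\xx)\Bigr]\,,\label{eq:prob}
\end{align}
where only node $i\in[n]$ has access to $f_i$, through noisy gradients of average variance $\sbar^2$. We take the $f_i$ convex and $L$-smooth, take $f$ to be $\mu$-strongly convex, and write $\kappa=L/\mu$.

\paragraph{Decentralized Communication.}
The nodes are the vertices of a fixed graph, whose connectivity is measured by the spectral gap $\delta$ of a gossip matrix. We measure time in \emph{rounds}. In one round, each node may first draw one stochastic gradient and then broadcast one message to its neighbors. All inner loops and mini-batches in this paper are charged in this unit.

\paragraph{Communication Compression.}
Every message must be the output of a compression operator of quality $\omega\in(0,1]$. Keeping only the $k$ largest of $d$ coordinates, for example, has $\omega=k/d$. For arbitrary $\omega$, \citet{KSJ19} showed that \textsc{Choco-Gossip} computes averages in $\cO(\omega^{-1}\delta^{-2}\log(1/\epsilon))$ rounds. They deduced that \textsc{Choco-SGD} has error
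\begin{align}
\cO\Bigl(\frac{\sbar^2}{\mu nT}+\frac{\kappa G^2}{\mu\omega^2\delta^4T^2}+\frac{G^2}{\mu\omega^3\delta^6T^3}\Bigr)\label{eq:choco}
\end{align}
after $T$ rounds, where $G^2$ bounds the second moment of the stochastic gradients.

\paragraph{Acceleration.}
With exact gradients and exact messages, the optimal complexity is $\Theta(\sqrt{\kappa/\delta}\log(1/\epsilon))$ \citep{Scaman17}. This suggests that the right time scale under compression is
\begin{align}
T_0:=\frac{\sqrt\kappa}{\omega\sqrt\delta}\,.\label{eq:T0}
\end{align}
The difficulty is that momentum amplifies errors. The usual remedy is to repeat compression or gossip until each error is polynomially small, which multiplies the cost by logarithms \citep{He23,Yang26b,SunYuan26}. We show that these multiplicative logarithms can be avoided. What remains is an additive term of order $T_0\log^2n$, caused by gradient noise, and we show that in general it cannot be avoided.

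\paragraph{Contributions.}
We prove three results; Table~\ref{tab:rates} compares them with earlier work.
\begin{itemize}
\item \algopt reaches accuracy $\epsilon$ in $\cO\bigl(\sbar^2/(\mu n\epsilon)+T_0\log(1/\epsilon)+T_0\log^2n\bigr)$ rounds (Theorem~\ref{th:sgd}). The last term is absent for exact gradients. The guarantee holds for the iterates stored on the nodes, and needs neither a gradient bound nor strong convexity of the individual $f_i$.
\item \algcons solves average consensus in $\cO(\omega^{-1}\delta^{-1/2}\log(1/\epsilon))$ rounds, for every compressor and every gossip matrix (Theorem~\ref{th:gossip}). Both algorithms rest on one device: momentum is applied also to the copies of a variable held by the neighbors, which costs no communication.
\item We prove lower bounds for zero-respecting algorithms (Theorem~\ref{th:lower} and Proposition~\ref{prop:lowergossip}). In particular, on some networks no such algorithm attains the centralized error $\cO(\sbar^2/(\mu nT))$ before $\Omega(T_0\log^2n)$ rounds.
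\end{itemize}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|l|l}
method & compression & rounds to accuracy $\epsilon$\\\hline\hline
\textsc{Choco-Gossip} \citep{KSJ19} & any $\omega$ & $\cO\bigl(\frac1{\omega\delta^2}\log\frac1\epsilon\bigr)$\\
Ascent-gossip \citep{Yang26b} & any $\omega$ & $\cO\bigl(\frac1{\omega\sqrt\delta}\log\frac1\delta\log\frac1\epsilon\bigr)$\\
\algcons & any $\omega$ & $\cO\bigl(\frac1{\omega\sqrt\delta}\log\frac1\epsilon\bigr)$\\\hline
\textsc{Choco-SGD} \citep{KSJ19} & any $\omega$ & $\cO\bigl(\frac{\sbar^2}{\mu n\epsilon}+\frac{\sqrt\kappa\,G}{\omega\delta^2\sqrt{\mu\epsilon}}\bigr)$\\
MG-ADSGD \citep{SunYuan26} & none & $\widetilde\cO\bigl(\frac{\sbar^2}{\mu n\epsilon}\log\frac1\epsilon+\sqrt{\frac\kappa\delta}\log\frac1\epsilon\bigr)$\\
\algopt & any $\omega$ & $\cO\bigl(\frac{\sbar^2}{\mu n\epsilon}+\frac{\sqrt\kappa}{\omega\sqrt\delta}(\log\frac1\epsilon+\log^2n)\bigr)$
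\end{tabular}
\caption{Average consensus (top) and stochastic optimization (bottom), for small $\epsilon$. Initial errors inside $\log\frac1\epsilon$ are omitted, and $\widetilde\cO$ hides further logarithmic factors that do not depend on $\epsilon$.}
\label{tab:rates}
\end{table}

\section{Related Work}

Our starting point is the paper of \citet{KSJ19}. From it we take the model, the use of shared compressed copies, and the error measure for gossip.

\paragraph{Decentralized Optimization.}
For exact gradients and messages, optimal methods were given by \citet{Scaman17}, \citet{Kovalev20} and \citet{LiLin24}. Our outer iteration is a form of accelerated gradient tracking \citep{QuLi20,LiLin24}. Viewing the network average as an inexact accelerated method \citep{Devolder14} goes back to \citet{Jakovetic14}. Paying for the tracking error with a Bregman term retained in the analysis is an idea of \citet{LiLin24}, who build on \citet{Tseng08}.

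For stochastic gradients, the closest result is that of \citet{SunYuan26}, shown in Table~\ref{tab:rates}; see \citet{Kluger26} for the convex case. Like \citet{LuDeSa21} and \citet{SunYuan26}, we tie the batch size to the depth of gossip. Restarting accelerated SGD in stages follows \citet{GhadimiLan13}.

\paragraph{Gradient Compression.}
Successors of \textsc{Choco-SGD} such as CEDAS \citep{HuangPu23}, MoTEF \citep{Islamov24} and CED-EF \citep{Alghunaim26} dispense with bounded gradients, but are not accelerated. Under the Polyak--{\L}ojasiewicz condition, CED-EF reaches linear speedup after $\widetilde\cO(n/(\omega^2\delta^2))$ rounds. With a central server, \citet{Huang22} and \citet{He23} obtain rates that are optimal up to logarithms by compressing the residual several times in a row; see also \citet{Gao25}. We use their subroutine, but only to reach a constant relative accuracy.

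\paragraph{Distributed Average Consensus.}
Momentum reduces the cost of exact gossip from $\delta^{-1}$ to $\delta^{-1/2}$ \citep{LiuMorse11}. \citet{Toghani22} combine it with compression, and obtain acceleration for $\omega$ close to one. The best bound we know for general $\omega$ is that of Ascent-gossip \citep{Yang26b}, whose authors name the application to offline stochastic optimization as future work.

\paragraph{Lower Bounds.}
Our hard instances combine known ingredients: a chain function split between distant nodes \citep{ArjevaniShamir15,Scaman17}, an oracle that rarely reveals the next coordinate \citep{Arjevani23}, and a compressor that delays information \citep{Huang22,Yang26a}. Such oracles have been analyzed on networks for non-convex problems \citep{LuDeSa21,Tyurin24}. Expanders with subdivided edges were used by \citet{Kovalev26} for deterministic problems with very unequal local smoothness; see also \citet{Yarmoshik26}. To our knowledge, the stretched exponential term is new.

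\section{Accelerated Average Consensus with Compression}

In the average consensus problem, node $i$ holds $\xx_i\in\R^d$, and all nodes want to learn $\overline\xx=\frac1n\sum_i\xx_i$. We write $X=[\xx_1,\dots,\xx_n]\in\R^{d\times n}$ and $\overline X=\overline\xx\one^\top$. Matrices always carry the \emph{normalized} inner product and norm
\[
\lin{X,Y}:=\frac1n\sum_{i=1}^n\lin{\xx_i,\yy_i}\,,\qquad\norm X^2:=\lin{X,X}\,.
\]

\subsection{Gossip with Shared Copies}

\begin{definition}[Gossip matrix]\label{def:W}
A gossip matrix is a symmetric, doubly stochastic $W\in[0,1]^{n\times n}$ whose off-diagonal entries vanish outside the edges of the graph. Its spectral gap is $\delta:=1-\norm{W-\frac1n\one\one^\top}_2$, and we assume $\delta>0$.
\end{definition}

\begin{assumption}[Compression operator]\label{as:q}
There is $\omega\in(0,1]$ such that every call of the possibly random map $Q\colon\R^d\to\R^d$ satisfies, conditionally on the past,
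\begin{align}
\E\norm{Q(\xx)-\xx}^2\le(1-\omega)\norm\xx^2\,.\label{eq:q}
\end{align}
\end{assumption}
Simultaneous calls on different nodes need not be independent. We apply $Q$ to a matrix column by column.

\begin{definition}[Pair]\label{def:pair}
A pair $\pX=(X,\hat X)$ consists of two $d\times n$ matrices. The column $\xx_i$ is known to node $i$, and the copy $\hat\xx_i$ is known to node $i$ and all its neighbors. The \emph{mean} of $\pX$ is $\overline\xx$, and its \emph{error} is
\[
|\pX|:=\bigl(\norm{X-\overline X}^2+\norm{X-\hat X}^2\bigr)^{1/2}\,.
\]
\end{definition}
The error is a seminorm on pairs, and $|(X,0)|\le\sqrt2\norm X$. A linear combination of pairs with publicly known coefficients is again a pair, and the nodes can form it without communicating.

In \textsc{Choco-Gossip} and Ascent-gossip, a copy changes only when a message arrives. Under momentum the iterates move quickly, so the copies lag behind by an amount proportional to the velocity. \citet{Yang26b} suppress this lag with $\Theta(\omega^{-1}\log(1/\delta))$ messages per step.

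\subsection{Proposed Method}

\algcons (for \emph{predicted copies}, Algorithm~\ref{alg:gossip}) extrapolates the whole pair, in the spirit of linear predictive coding. The neighbors then anticipate the momentum, and only the new gossip step and the old residuals have to be compressed. The analysis of Nesterov's method \citep{Nesterov83} has spare terms of exactly this size, so $\cO(1/\omega)$ messages per step suffice. We use the momentum weights
\begin{align}
\beta_k:=\frac{\max\{k-1,0\}}{k+2}\,,\qquad k\ge0\,.\label{eq:beta}
\end{align}

\begin{algorithm}[H]
\caption{One epoch $\cG$ of \algcons}\label{alg:gossip}
\begin{algorithmic}[1]
\REQUIRE pair $\pX_0$; set $\pX_{-1}:=\pX_0$, \ $K_0:=\lfloor23/\sqrt\delta\rfloor$, \ $m:=\lceil5/\omega\rceil$
\FOR{$k=0,\dots,K_0-1$}
\STATE $(Y_k,\hat Y_k):=\pX_k+\beta_k(\pX_k-\pX_{k-1})$ \hfill$\triangleright$ no communication
\STATE $X_{k+1}:=Y_k+\frac18\hat Y_k(W-I)$, \quad $\hat X_{k+1}:=\hat Y_k$ \hfill$\triangleright$ no communication
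\STATE repeat $m$ times: \ $\hat X_{k+1}\leftarrow\hat X_{k+1}+Q(X_{k+1}-\hat X_{k+1})$ \hfill$\triangleright$ $m$ rounds
\ENDFOR
\RETURN $\cG(\pX_0):=\pX_{K_0}=(X_{K_0},\hat X_{K_0})$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis for \algcons}

\begin{theorem}\label{th:gossip}
Under Assumption~\ref{as:q}, one epoch takes $\tau:=K_0m\le138/(\omega\sqrt\delta)$ rounds. For every pair $\pX$, the result $\cG^j(\pX)$ of $j$ consecutive epochs has the same mean as $\pX$, and
\[
\E|\cG^j(\pX)|^2\le4^{-j}|\pX|^2\,.
\]
\end{theorem}
The proof is in Appendix~\ref{app:gossip}. Starting from $(X,0)$, the squared error drops by a factor $\epsilon$ within $\cO(\omega^{-1}\delta^{-1/2}\log(1/\epsilon))$ rounds. The bound has no prefactor depending on $\delta$, so a single epoch already contracts. The next section relies on this.

\section{Decentralized Stochastic Optimization}

We now return to problem~\eqref{eq:prob}, and use $\cG$ only through Theorem~\ref{th:gossip}.

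\subsection{Proposed Scheme}

A \emph{stage} of \algopt (Algorithm~\ref{alg:sgd}) runs $K=\Theta(\sqrt\kappa)$ steps of accelerated gradient tracking on pairs. The pair $\pX$ holds the models, and the pair $\pU$ holds corrections of mean zero for the differences between the $f_i$. The \emph{depth} $j$ of a stage fixes both the number of gossip epochs and the batch size.

\begin{algorithm}[H]
\caption{One stage of \algopt, of depth $j$}\label{alg:sgd}
\begin{algorithmic}[1]
\REQUIRE pairs $\pX_0,\pU_0$; set $\pX_{-1}:=\pX_0$, \ $K:=\lfloor33\sqrt\kappa\rfloor$
\FOR{$k=0,\dots,K-1$}
\STATE $\pY_k=(Y_k,\hat Y_k):=\pX_k+\beta_k(\pX_k-\pX_{k-1})$
\STATE column $i$ of $G_k$ $:=$ mean of $j\tau$ stochastic gradients of $f_i$ at column $i$ of $Y_k$ \hfill$\triangleright$ $j\tau$ rounds
\STATE $\pS_k:=\cG^j\bigl(\pU_k+(G_k,0)\bigr)$, \quad $\pU_{k+1}:=\pS_k-(G_k,0)$ \hfill$\triangleright$ $j\tau$ rounds
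\STATE $\pX_{k+1}:=\cG^j\bigl(\pY_k-\frac1{2L}\pS_k\bigr)$ \hfill$\triangleright$ $j\tau$ rounds
\ENDFOR
\RETURN $\pX_K,\pU_K$
\end{algorithmic}
\end{algorithm}

The full method starts from a common point $\xx_{\rm in}$, with $\pX=(\xx_{\rm in}\one^\top,\xx_{\rm in}\one^\top)$ and $\pU=(0,0)$. For a budget of $T$ rounds, set
\begin{align}
J:=\Bigl\lfloor\frac T{3K\tau}\Bigr\rfloor\,,\qquad h:=\Bigl\lfloor\frac{\sqrt J}2\Bigr\rfloor\,,\qquad
j_l:=4+\Bigl\lfloor\frac J{8\cdot2^l}\Bigr\rfloor+\max\{h-l,0\}\,.\label{eq:schedule}
\end{align}
The method runs stages of depth $j_l$ for $l=\lfloor J/8\rfloor-1,\dots,1,0$, in this order, each on the output of the previous one. Node $i$ then outputs its column $\xx_i^{\rm out}$ of $X$. The second summand of $j_l$ is the usual doubling of the batch size. The third one damps the disagreement that the noise creates between the nodes.

\subsection{Convergence Analysis for \algopt}

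\begin{assumption}\label{as:f}
Each $f_i$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex. A query of node $i$ at $\xx$ returns a vector $\bg$ that satisfies, conditionally on the past,
\[
\E\,\bg=\nabla f_i(\xx)\,,\qquad\E\norm{\bg-\nabla f_i(\xx)}^2\le\sigma_i^2\,.
\]
The answers on different nodes are conditionally independent. We write $\sbar^2:=\frac1n\sum_i\sigma_i^2$.
\end{assumption}
The starting point enters the rate through
\[
\cE_0:=f(\xx_{\rm in})-f^\star+\frac1{nL}\sum_{i=1}^n\norm{\nabla f_i(\xx_{\rm in})}^2\,.
\]

\begin{theorem}\label{th:sgd}
There are absolute constants $c,C>0$ such that, under Assumptions~\ref{as:q} and~\ref{as:f} and for every $T\ge1$, \algopt uses at most $T$ rounds and satisfies
\begin{align}
\frac1n\sum_{i=1}^n\E f(\xx_i^{\rm out})-f^\star\le C\Bigl(\frac{\sbar^2}{\mu nT}+\cE_0\,e^{-cT/T_0}+\frac{\sbar^2}{\mu T}\,e^{-c\sqrt{T/T_0}}\Bigr)\,,\label{eq:upper}
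\end{align}
where $T_0=\sqrt\kappa/(\omega\sqrt\delta)$. In particular, the error is at most $\epsilon$ for a budget
\[
T=\cO\Bigl(\frac{\sbar^2}{\mu n\epsilon}+T_0\log\Bigl(2+\frac{\cE_0}\epsilon\Bigr)+T_0\log^2\Bigl(2+\min\Bigl\{n,\frac{\sbar^2}{\mu T_0\epsilon}\Bigr\}\Bigr)\Bigr)\,.
\]
\end{theorem}
The proof is in Appendix~\ref{app:sgd}. By convexity, the bound also holds for the average of the outputs. The method needs to know $T,L,\mu,\delta$ and $\omega$, but not $\sbar$ or $\cE_0$.

\begin{remark}[Comparison]
If $\sbar\le G$ and $\norm{\nabla f_i(\xx_{\rm in})}\le G$, as in the setting of~\eqref{eq:choco}, then $\cE_0\le2G^2/\mu$. Bounding both exponentials crudely by powers turns~\eqref{eq:upper} into $\cO\bigl(\frac{\sbar^2}{\mu nT}+\frac{\kappa G^2}{\mu\omega^2\delta T^2}\bigr)$, which already improves~\eqref{eq:choco}. In general, for $\sbar>0$ the first term of~\eqref{eq:upper} dominates after
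\[
\cO\bigl(T_0\log^2(2n)+T_0\log(2+\mu T_0\cE_0/\sbar^2)\bigr)
\]
rounds. As a function of $n,\omega,\delta$ this is $\widetilde\cO(1/(\omega\sqrt\delta))$, against $\cO(n/(\omega^2\delta^4))$ for \textsc{Choco-SGD} and $\widetilde\cO(n/(\omega^2\delta^2))$ for CED-EF.
\end{remark}

\section{Lower Bounds}

The last term of~\eqref{eq:upper} reflects a real obstruction. As the error decreases, more nodes must pool their samples to detect the next useful direction. On a graph of bounded degree, the time needed to reach these nodes grows with the logarithm of their number. The $s$-th halving of the error therefore costs about $sT_0$ rounds.

To make this precise we use the \emph{erasure compressor}: $Q(\xx)=\xx$ with probability $\omega$ and $Q(\xx)=\zero$ otherwise, independently for all calls. It satisfies Assumption~\ref{as:q}.

\begin{definition}[cf.\ \citealp{Arjevani23}]
An algorithm is \emph{zero-respecting} if every vector that a node queries, compresses or outputs is supported on coordinates that are nonzero in some input, oracle answer or message obtained earlier by that node.
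\end{definition}
For problem~\eqref{eq:prob}, the only input is $\xx_{\rm in}=\zero$. With the erasure compressor, the class contains the \textsc{Choco} algorithms and both of ours.

\begin{theorem}\label{th:lower}
There are absolute constants $c,C,\delta_0>0$ with the following property. For all $\delta\le\delta_0$ and $n_0\ge\delta^{-1/2}$, there is a network with $n\in[n_0,36n_0]$ nodes and a gossip matrix of spectral gap $\delta$ for which the following holds. Let $\omega\in(0,1]$, $L\ge8\mu>0$, $\sigma\ge0$, $T\ge T_0$, and let $\cE>0$ satisfy $\cE\ge\sigma^2/(\mu T_0)$. Then there is an instance of Assumption~\ref{as:f}, in some dimension $d$, with $\mu$-strongly convex $f_i$, $\sigma_i=\sigma$ and $\cE_0\le\cE$, on which every zero-respecting algorithm that runs for $T$ rounds with the erasure compressor has, at every node $v$,
\begin{align}
\E f(\xx_v^{\rm out})-f^\star\ge c\Bigl(\frac{\sigma^2}{\mu nT}+\cE\,e^{-CT/T_0}+\sqrt\delta\,\frac{\sigma^2}{\mu T}\,e^{-C\sqrt{T/T_0}}\Bigr)\,.\label{eq:lower}
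\end{align}
\end{theorem}
The proof is in Appendix~\ref{app:lower}. Some lower bound on $\cE$ is needed, since an algorithm may return its starting point. Apart from constants, \eqref{eq:upper} and~\eqref{eq:lower} differ only by the factor $\sqrt\delta$ in the last term. This factor is irrelevant if $\sigma=0$. It is also irrelevant if $T\ge T_0\ln^2(1/\delta)$, because then $\sqrt\delta\ge e^{-\frac12\sqrt{T/T_0}}$. For large $n\ge1/\delta$, the right side of~\eqref{eq:lower} can be $\cO(\sigma^2/(\mu nT))$ only if $T=\Omega(T_0\log^2n)$. This holds even for $\omega=1$.

\begin{proposition}\label{prop:lowergossip}
On the same networks, let the input of node $i$ be the $i$-th unit vector of $\R^n$, and let $\overline\xx$ be the average of the inputs. After $T\le\frac c{\omega\sqrt\delta}\ln\frac{n\sqrt\delta}{18}$ rounds with the erasure compressor, every zero-respecting algorithm has $\E\norm{\xx_v^{\rm out}-\overline\xx}^2\ge\frac1{2n}$ at every node $v$.
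\end{proposition}
Taking $n$ of order $1/\epsilon$ shows that Theorem~\ref{th:gossip} is optimal in this class whenever $\epsilon$ is below a small constant times $\delta$.

\paragraph{Conclusion.}
In the worst case, compression slows accelerated gossip and accelerated decentralized optimization by a factor $1/\omega$ and no more, and it leaves the term $\sbar^2/(\mu nT)$ unchanged. We have not determined the prefactor of the stretched exponential in the window $T_0\le T\le T_0\ln^2(1/\delta)$. The lower bounds concern zero-respecting algorithms on worst-case networks and compressors, so particular compressors may allow faster methods. Our constants are large and not optimized, and we make no claim about practical performance.

\appendix

\section{Basic Inequalities}

\subsection{Smooth Functions and Weighted Norms}

Every convex, $L$-smooth $\phi\colon\R^d\to\R$ satisfies \citep[Theorem~2.1.5]{Nesterov04}
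\begin{align}
\frac1{2L}\norm{\nabla\phi(\xx)-\nabla\phi(\yy)}^2\le\phi(\xx)-\phi(\yy)-\lin{\nabla\phi(\yy),\xx-\yy}\le\frac L2\norm{\xx-\yy}^2\,.\label{eq:smooth}
\end{align}
Let $t_k:=(k+2)/2$ for $k\ge-1$. For a horizon $K\ge1$ and real random variables $a_0,\dots,a_{K-1}$, put
\[
\wn a:=\Bigl(\sum_{k=0}^{K-1}t_k^2\,\E a_k^2\Bigr)^{1/2}\,.
\]
This is an $L^2$ norm, so it satisfies the triangle inequality. By induction, all iterates of our algorithms have finite second moments.

\subsection{Two Lemmas on Momentum}

Each of the next two lemmas is used twice, once for gossip and once for optimization. The first is the standard analysis of Nesterov's method with its negative terms retained, as in \citet{Tseng08} and \citet{LiLin24}.

\begin{lemma}\label{lem:nesterov}
Let $F$ be a function on a Euclidean space with minimizer $\xx^\star$, and let $\eta>0$. From a deterministic $\xx_{-1}=\xx_0$, define
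\[
\yy_k=\xx_k+\beta_k(\xx_k-\xx_{k-1})\,,\qquad\xx_{k+1}=\yy_k-\eta\bg_k\,,\qquad\bg_k=\nabla\ell_k+\xi_k\,.
\]
Here $\ell_k\le F$ is an affine function determined by the history before step $k$, and $\xi_k$ has mean zero given this history. Put $\Delta_k:=F-\ell_k\ge0$ and $w_k:=\eta\norm{\bg_k}$. Then, provided all terms are finite,
\begin{multline*}
t_{K-1}^2\,\E[F(\xx_K)-F(\xx^\star)]+\frac{\wn w^2}{2\eta}+\sum_{k=0}^{K-1}t_k(t_k-1)\,\E\Delta_k(\xx_k)\\
\le\frac{\norm{\xx_0-\xx^\star}^2}{2\eta}+\sum_{k=0}^{K-1}t_k^2\,\E\bigl[\Delta_k(\xx_{k+1})+\eta\norm{\xi_k}^2\bigr]\,.
\end{multline*}
\end{lemma}
\begin{proof}
We may assume $F(\xx^\star)=0$. Let $\zz_k:=\xx_k+(t_{k-1}-1)(\xx_k-\xx_{k-1})$, so that $\zz_0=\xx_0$. By~\eqref{eq:beta} and this definition,
\[
t_k\yy_k=(t_k-1)\xx_k+\zz_k\,,\qquad t_k\xx_{k+1}=(t_k-1)\xx_k+\zz_{k+1}\,,
\]
and hence $\zz_{k+1}=\zz_k-\eta t_k\bg_k$. Since $\ell_k$ is affine and $\ell_k(\xx^\star)\le0$,
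\[
t_k^2\ell_k(\xx_{k+1})=t_k(t_k-1)\ell_k(\xx_k)+t_k\ell_k(\zz_{k+1})\le t_k(t_k-1)\ell_k(\xx_k)+t_k\lin{\bg_k-\xi_k,\zz_{k+1}-\xx^\star}\,.
\]
For the inner product we have
\begin{align*}
t_k\lin{\bg_k,\zz_{k+1}-\xx^\star}&=\frac1{2\eta}\bigl(\norm{\zz_k-\xx^\star}^2-\norm{\zz_{k+1}-\xx^\star}^2-t_k^2w_k^2\bigr)\,,\\
-t_k\,\E\lin{\xi_k,\zz_{k+1}-\xx^\star}&=\eta t_k^2\,\E\norm{\xi_k}^2\,.
\end{align*}
Substitute $\ell_k=F-\Delta_k$, take expectations and sum over $k$. The values of $F$ telescope because $F\ge0$, $t_0=1$ and $t_k(t_k-1)\le t_{k-1}^2$.
\end{proof}

The second lemma says that a constant contraction per step is enough to offset the momentum.

\begin{lemma}\label{lem:seminorm}
Let $\cN$ be a seminorm on pairs, let $\pX_{-1}=\pX_0$ be deterministic, and let $\pY_k=\pX_k+\beta_k(\pX_k-\pX_{k-1})$. Put $a_k:=\cN(\pX_{k+1})$ and $b_k:=\cN(\pY_k)$. Suppose that $\E a_k^2\le\varrho^2\,\E(b_k+u_k)^2$ for all $k<K$, with $0\le\varrho\le\frac16$ and $\wn u<\infty$. Then
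\[
\wn a\le2\varrho\,(b_0+\wn u)\,,\qquad\wn b\le2b_0+6\varrho\wn u\,.
\]
\end{lemma}
\begin{proof}
We have $t_0b_0=b_0$ and $t_1b_1=\frac32a_0\le2t_0a_0$. For $k\ge2$,
\[
t_kb_k\le\tfrac{2k+1}2a_{k-1}+\tfrac{k-1}2a_{k-2}\le2t_{k-1}a_{k-1}+t_{k-2}a_{k-2}\,.
\]
So all second moments are finite, and $\wn b\le b_0+3\wn a$. Therefore $\wn a\le\varrho(\wn b+\wn u)\le\varrho(b_0+\wn u)+\frac12\wn a$. This gives the first claim, and inserting it into $\wn b\le b_0+3\wn a$ gives the second.
\end{proof}

\section{Proof of Theorem~\ref{th:gossip}---Convergence of \algcons}\label{app:gossip}

The bound on $\tau$ follows from $m\le6/\omega$. The mean is preserved because $(W-I)\one=\zero$ and $X_{-1}=X_0$. By conditioning, it suffices to prove the contraction for one epoch with a deterministic input. We use the horizon $K_0$.

\paragraph{Compression error.}
Put
\[
a_k:=\norm{X_{k+1}-\hat X_{k+1}}\,,\qquad b_k:=\norm{Y_k-\hat Y_k}\,,\qquad w_k:=\norm{X_{k+1}-Y_k}\,,
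\]
where $\hat X_{k+1}$ is taken after line~4. Before that line, the residual has norm $\norm{X_{k+1}-\hat Y_k}\le b_k+w_k$. By~\eqref{eq:q}, each repetition multiplies its expected square by at most $1-\omega$, and $(1-\omega)^m\le e^{-5}\le12^{-2}$. Lemma~\ref{lem:seminorm} with $\cN(\pX)=\norm{X-\hat X}$ and $\varrho=\frac1{12}$ gives
\begin{align}
\wn a\le\tfrac16(b_0+\wn w)\,,\qquad2\wn b^2\le2\bigl(2b_0+\tfrac12\wn w\bigr)^2\le16b_0^2+\wn w^2\,.\label{eq:g1}
\end{align}

\paragraph{Disagreement.}
Let $F(X):=\frac12\lin{X(I-W),X}$. By Definition~\ref{def:W}, $F$ is convex, $\overline X_0$ minimizes it, and
\[
\tfrac\delta2\norm{X-\overline X}^2\le F(X)\le\norm X^2\,.
\]
Let $\ell_k$ be the tangent of $F$ at $\hat Y_k$. Its gradient is $\hat Y_k(I-W)$, so the $X_k$ follow the recursion of Lemma~\ref{lem:nesterov} with $\eta=\frac18$ and $\xi_k=0$. Moreover, $\Delta_k(X_{k+1})=F(X_{k+1}-\hat Y_k)\le2b_k^2+2w_k^2$. The lemma yields
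\[
t_{K_0-1}^2\,\E F(X_{K_0})+4\wn w^2\le4\norm{X_0-\overline X_0}^2+2\wn b^2+2\wn w^2\,.
\]
With~\eqref{eq:g1} we get $t_{K_0-1}^2\E F(X_{K_0})+\wn w^2\le16|\pX_0|^2$, and then $\wn a\le\frac56|\pX_0|$. Since $t_{K_0-1}=(K_0+1)/2$ and $\delta(K_0+1)^2\ge529$,
\[
\E|\pX_{K_0}|^2\le\frac2\delta\,\E F(X_{K_0})+\frac{\wn a^2}{t_{K_0-1}^2}\le\frac{32/\delta+1}{t_{K_0-1}^2}|\pX_0|^2\le\frac{132}{529}|\pX_0|^2\le\frac14|\pX_0|^2\,.
\]
This proves the theorem.\qed

\section{Proof of Theorem~\ref{th:sgd}---Convergence of \algopt}\label{app:sgd}

Write $\partial f(X):=[\nabla f_1(\xx_1),\dots,\nabla f_n(\xx_n)]$. This map is $L$-Lipschitz. Let $\xx^\star$ minimize $f$, and define the potential
\[
\Phi_\varrho(\pX,\pU):=f(\overline\xx)-f^\star+L|\pX|^2+\frac{\varrho^2}L\bigl|\pU+(\partial f(\overline X),0)\bigr|^2\,.
\]

\subsection{One Stage}

\begin{lemma}\label{lem:stage}
Let $j\ge4$ and $\varrho:=2^{-j}$. Let $\pX_0,\pU_0$ be deterministic, and let $\pU_0$ have mean zero. Then $\pU_K$ has mean zero, and
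\[
\E\,\Phi_\varrho(\pX_K,\pU_K)\le\frac14\Phi_\varrho(\pX_0,\pU_0)+\frac\Lambda j\Bigl(\frac1n+4^{-j}\Bigr)\,,\qquad\Lambda:=\frac{33K\sbar^2}{\tau L}\,.
\]
\end{lemma}
\begin{proof}
Let $\overline\xx_k,\overline\yy_k,\overline\bg_k$ be the column averages of $X_k,Y_k,G_k$. Since $\cG$ preserves means, every $\pU_k$ has mean zero, and $\overline\xx_{k+1}=\overline\yy_k-\frac1{2L}\overline\bg_k$. Define
\begin{align*}
a_k&:=|\pX_{k+1}|\,,&b_k&:=|\pY_k|\,,\\
s_k&:=\tfrac1L|\pS_k|\,,&e_k&:=\tfrac1L\bigl|\pU_k+(\partial f(\overline X_k),0)\bigr|\,,\\
w_k&:=\norm{\overline\xx_{k+1}-\overline\yy_k}\,,&p_k&:=\tfrac1L\norm{\partial f(Y_k)-\partial f(\overline X_k)}\,,\\
\nu_k&:=\tfrac1L\norm{G_k-\partial f(Y_k)}\,,&e_k^+&:=e_{k+1}\,,
\end{align*}
and the numbers
\[
P:=\wn p+\wn w\,,\qquad V^2:=\frac{\sbar^2}{j\tau L^2}\sum_{k=0}^{K-1}t_k^2\,,\qquad R^2:=\norm{\overline\xx_0-\xx^\star}^2+b_0^2+\varrho^2e_0^2+\Bigl(\varrho^2+\frac1n\Bigr)V^2\,.
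\]
Assumption~\ref{as:f} gives $\wn\nu\le V$. We will bound everything by a multiple of $R$, using $\varrho\le\frac1{16}$.

\emph{Step 1: the averages.}
Let $\yy_{k,i}$ be the columns of $Y_k$, and let
\[
\ell_k(\xx):=\frac1n\sum_{i=1}^n\bigl[f_i(\yy_{k,i})+\lin{\nabla f_i(\yy_{k,i}),\xx-\yy_{k,i}}\bigr]\le f(\xx)\,.
\]
The noise $\xi_k:=\overline\bg_k-\nabla\ell_k$ has conditional mean zero, and $\E\norm{\xi_k}^2\le\sbar^2/(nj\tau)$. Note that
\begin{align}
\norm{\overline X_{k+1}-Y_k}^2=w_k^2+\norm{\overline Y_k-Y_k}^2\le w_k^2+b_k^2\,.\label{eq:s0}
\end{align}
So~\eqref{eq:smooth} gives $\Delta_k(\overline\xx_k)\ge\frac L2p_k^2$ and $\Delta_k(\overline\xx_{k+1})\le\frac L2(w_k^2+b_k^2)$ for $\Delta_k=f-\ell_k$. Apply Lemma~\ref{lem:nesterov} with $F=f$ and $\eta=\frac1{2L}$, divide by $L$, and use $t_k(t_k-1)\ge t_k^2/3$ for $k\ge1$. With $A:=t_{K-1}^2\E[f(\overline\xx_K)-f^\star]/L$, this reads
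\[
A+\wn w^2+\frac16\bigl(\wn p^2-p_0^2\bigr)\le\norm{\overline\xx_0-\xx^\star}^2+\frac12\wn w^2+\frac12\wn b^2+\frac{V^2}{2n}\,.
\]
Since $Y_0=X_0$, we have $p_0\le b_0\le\wn b$. By Cauchy--Schwarz, $P^2\le8\bigl(\frac16\wn p^2+\frac12\wn w^2\bigr)$. Therefore
\begin{align}
A+\frac{P^2}8\le R^2+\frac23\wn b^2\,.\label{eq:s1}
\end{align}

\emph{Step 2: gradient tracking.}
The input of $\cG^j$ in line~4 has error at most $L(e_k+\sqrt2p_k+\sqrt2\nu_k)$. Theorem~\ref{th:gossip} thus gives
\[
\wn s\le\varrho\bigl(\wn e+\sqrt2\wn p+\sqrt2V\bigr)\,.
\]
Next, $\pU_{k+1}+(\partial f(\overline X_{k+1}),0)=\pS_k+(\partial f(\overline X_{k+1})-G_k,0)$. By~\eqref{eq:s0}, $e_{k+1}\le s_k+\sqrt2(w_k+b_k+\nu_k)$, and so
\begin{align}
\wn{e^+}\le\wn s+\sqrt2\bigl(\wn w+\wn b+V\bigr)\,.\label{eq:s2}
\end{align}
Also $\wn e\le e_0+\frac32\wn{e^+}$, because $t_{k+1}\le\frac32t_k$ for $k\ge0$. Combining these three bounds, with $\frac52\sqrt2\le3.6$, gives $\wn s\le\frac32\varrho\wn s+3.6\,\varrho\,(e_0+P+\wn b+V)$. As $1-\frac32\varrho\ge0.9$,
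\begin{align}
\wn s\le4\varrho\,\bigl(e_0+P+\wn b+V\bigr)\,.\label{eq:s3}
\end{align}

\emph{Step 3: the models.}
By line~5 and Theorem~\ref{th:gossip}, Lemma~\ref{lem:seminorm} applies with $\cN=|\cdot|$ and $u_k=s_k/2$. Hence
\begin{align}
\wn a\le2\varrho\bigl(b_0+\tfrac12\wn s\bigr)\,,\qquad\wn b\le2b_0+3\varrho\wn s\stackrel{\eqref{eq:s3}}\le2b_0+\tfrac34\varrho\,(e_0+P+V)+\tfrac3{64}\wn b\,.\label{eq:s4}
\end{align}
Solving for $\wn b$ and using Cauchy--Schwarz,
\begin{align}
\wn b\le3b_0+\varrho\,(e_0+V+P)\le\sqrt{11}\,R+\frac P{16}\,.\label{eq:s5}
\end{align}

\emph{Step 4: closing the estimates.}
By~\eqref{eq:s5}, $\frac23\wn b^2\le15R^2+P^2/192$. So~\eqref{eq:s1} gives $A+P^2/9\le16R^2$. Thus $A\le16R^2$ and $P\le12R$. From \eqref{eq:s5}, \eqref{eq:s3}, \eqref{eq:s4} and~\eqref{eq:s2}, in this order,
\[
\wn b\le5R\,,\quad\wn s\le4\bigl(\sqrt2+\tfrac{17}{16}\bigr)R\le10R\,,\quad\wn a\le R\,,\quad\varrho\wn{e^+}\le\Bigl(\tfrac{10+17\sqrt2}{16}+\sqrt2\Bigr)R\le4R\,.
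\]
Keeping only the last summand of each weighted norm,
\[
t_{K-1}^2\,\E\,\Phi_\varrho(\pX_K,\pU_K)\le L\bigl(A+\wn a^2+\varrho^2\wn{e^+}^2\bigr)\le33LR^2\,.
\]
Strong convexity gives $L\norm{\overline\xx_0-\xx^\star}^2\le2\kappa(f(\overline\xx_0)-f^\star)$, and $\sum_{k<K}t_k^2\le Kt_{K-1}^2$. Hence
\[
LR^2\le2\kappa\,\Phi_\varrho(\pX_0,\pU_0)+\Bigl(\varrho^2+\frac1n\Bigr)\frac{Kt_{K-1}^2\sbar^2}{j\tau L}\,.
\]
The lemma follows, since $66\kappa/t_{K-1}^2=264\kappa/(K+1)^2\le264/1089\le\frac14$.
\end{proof}

\subsection{Combining the Stages}

\begin{proof}[Proof of Theorem~\ref{th:sgd}]
Note that $K\tau\le33\cdot138\,T_0$. If $J<8$, no stage is run, the error is at most $\cE_0$, and $T=\cO(T_0)$. So~\eqref{eq:upper} holds in this case.

Let $J\ge8$ and $S:=\lfloor J/8\rfloor$. A stage of depth $j$ takes $3K\tau j$ rounds, and by~\eqref{eq:schedule}
\[
\sum_{l=0}^{S-1}j_l\le4S+\frac J4+\frac{h(h+1)}2\le\frac J2+\frac J4+h^2\le J\,.
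\]
So at most $T$ rounds are used.

The depths do not decrease over time, and $\Phi_\varrho$ is nondecreasing in $\varrho$. We can therefore apply Lemma~\ref{lem:stage} to each stage, conditionally on its input, and chain the bounds. The initial potential is at most $\cE_0$, because initially $|\pX|=0$, $\pU=0$ and $2\varrho^2\le1$. The final potential $\Phi^{\rm out}$ satisfies
\[
\E\,\Phi^{\rm out}\le4^{-S}\cE_0+\sum_{l=0}^{S-1}4^{-l}\frac\Lambda{j_l}\Bigl(\frac1n+4^{-j_l}\Bigr)\,.
\]
By~\eqref{eq:schedule}, $4^{-l}/j_l\le8\cdot2^{-l}/J$ and $2^{-l}4^{-j_l}\le2^{-h}2^{-|h-l|}$. Summing the geometric series,
\[
\E\,\Phi^{\rm out}\le4^{-S}\cE_0+\frac{24\Lambda}J\Bigl(\frac1n+2^{-h}\Bigr)\,.
\]
Since $J\ge T/(6K\tau)$, we have $\Lambda/J\le198K^2\sbar^2/(LT)=\cO(\sbar^2/(\mu T))$ and $J=\Omega(T/T_0)$. Moreover, $S\ge J/8-1$ and $h\ge\sqrt J/2-1$. Finally, by~\eqref{eq:smooth} the output matrix $X$ satisfies
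\[
\frac1n\sum_{i=1}^nf(\xx_i)-f^\star\le f(\overline\xx)-f^\star+\frac L2\norm{X-\overline X}^2\le\Phi^{\rm out}\,.
\]
This proves~\eqref{eq:upper}.

For the second claim, consider the last term of~\eqref{eq:upper}. It is at most the first term once $T/T_0$ exceeds a large constant times $\log^2(2+n)$. It contributes at most $\epsilon/3$ once $T/T_0$ exceeds a large constant times $\log^2(2+\sbar^2/(\mu T_0\epsilon))$. The other two terms give the first two summands of the budget.
\end{proof}

\section{Proof of Theorem~\ref{th:lower}---Lower Bounds}\label{app:lower}

\subsection{The Network}

There is $c_0>0$ such that, for every even $N\ge4$, some $3$-regular graph on $N$ vertices has second smallest Laplacian eigenvalue at least $c_0$. Indeed, for a random $3$-regular graph this eigenvalue is at least $3-2\sqrt2-o(1)$ with probability tending to one \citep{Friedman08}, and for the finitely many remaining $N$ any connected $3$-regular graph will do.

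Replace every edge of such a graph by a path with $\ell=6r$ edges, where the integer $r\ge1$ is chosen below. The new graph has $n=N(18r-1)/2$ nodes. We call the $N$ original vertices \emph{branch nodes}.

\begin{lemma}\label{lem:gap}
The Laplacian $\mathcal L$ of the new graph has second smallest eigenvalue $\lambda_2(\mathcal L)\ge6\delta_0/r^2$, for an absolute constant $\delta_0\in(0,1]$.
\end{lemma}
\begin{proof}
Let $u\in\R^n$ and $D:=u^\top\mathcal Lu$. Let $D_e$ be the part of $D$ coming from the path that replaces the edge $e$. By Cauchy--Schwarz, two values of $u$ on this path differ by at most $\sqrt{\ell D_e}$. If $\tilde u$ is the mean of $u$ over the branch nodes, it follows that $\sum_{v\text{ branch}}(u_v-\tilde u)^2\le\ell D/c_0$.

Each of the at most $2\ell$ nodes $w$ on the path of $e$ satisfies $(u_w-\tilde u)^2\le2\ell D_e+2(u_v-\tilde u)^2$, where $v$ is a fixed endpoint of $e$. Each branch node lies on three paths. Summing gives $\sum_w(u_w-\tilde u)^2\le(4+12/c_0)\ell^2D$, which implies the claim.
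\end{proof}

For $\delta\le\delta_0$, take $r:=\lfloor\sqrt{\delta_0/\delta}\rfloor$ and $W:=I-\delta\mathcal L/\lambda_2(\mathcal L)$. Since $\delta/\lambda_2(\mathcal L)\le\frac16$ and $\norm{\mathcal L}_2\le6$, this is a positive semidefinite gossip matrix with gap exactly $\delta$. Also
\begin{align}
\tfrac12\sqrt{\delta_0/\delta}\le r\le1/\sqrt\delta\,.\label{eq:r}
\end{align}
The smallest available $n$ is at most $36/\sqrt\delta$, and consecutive values have ratio at most $\frac32$. So we can choose $N$ with $n\in[n_0,36n_0]$.

The \emph{height} of a node is its distance to the nearest branch node. Let $\cA$ be the set of nodes of height at most $r$, and $\cB$ the set of nodes of height at least $2r$. Then $|\cA|=N(3r+1)$ and $|\cB|=\frac{3N}2(2r+1)$, and both are at least $n/3$.

\subsection{The Functions and the Oracle}

Let $M:=(L-\mu)/7$, so that $M\ge\mu$ and $L/8\le M\le L/7$. Let $q\in(0,1)$ solve $M(1-q)^2=\mu q$. Then
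\begin{align}
q\ge\frac13\,,\qquad\chi:=\ln\frac1q\le\frac{1-q}q=\sqrt{\frac\mu{qM}}\le\frac5{\sqrt\kappa}\,.\label{eq:chi}
\end{align}
The instance depends on a scale $\Gamma>0$. Define $\alpha>0$ by $\Gamma=M\alpha^2(1-q)$, and let $\theta_k:=\alpha(1-q)q^{k-1}$. Let $\psi_k$ be the Huber function given by $\psi_k(0)=0$ and $\psi_k'(u)=M\max\{-\theta_k,\min\{u,\theta_k\}\}$. We write $x[1],\dots,x[d]$ for the coordinates of $\xx$, and set $x[0]:=\alpha$. Define
\[
f_i(\xx):=\frac\mu2\norm\xx^2+\frac{M(1-q)}2x[d]^2+\sum_{k=1}^d\gamma_{ik}\,\psi_k\bigl(x[k-1]-x[k]\bigr)\,,\qquad
\gamma_{ik}:=\begin{cases}n/|\cA|&i\in\cA,\ k\text{ odd},\\n/|\cB|&i\in\cB,\ k\text{ even},\\0&\text{otherwise.}\end{cases}
\]
The Huber terms of one node involve disjoint sets of coordinates, and $\gamma_{ik}\le3$. So $f_i$ is $\mu$-strongly convex, and smooth with constant $\mu+M+6M=L$.

Let $\prog(\xx)$ be the largest $k\in[d]$ with $x[k]\ne0$, and let $\prog(\zero):=0$.

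\begin{lemma}\label{lem:instance}
For $\xx_{\rm in}=\zero$ we have $\cE_0\le3\Gamma$. If $\prog(\xx)<k$ and $q^{2(d-k+1)}\le\frac12$, then $f(\xx)-f^\star\ge\frac\Gamma{16}q^{2(k-1)}$.
\end{lemma}
\begin{proof}
We have $f\ge0$, $f(\zero)=\psi_1(\alpha)\le M\theta_1\alpha=\Gamma$, and $\norm{\nabla f_i(\zero)}^2/L\le9M^2\theta_1^2/L\le2\Gamma$. This gives the first claim.

At the point with coordinates $\alpha q^l$, the $l$-th partial derivative of $f$ is
\[
\mu\alpha q^l-M\theta_l+M\theta_{l+1}=\alpha q^{l-1}\bigl(\mu q-M(1-q)^2\bigr)=0\,,
\]
also for $l=d$. So this point is the minimizer, and by strong convexity
\[
f(\xx)-f^\star\ge\frac{\mu\alpha^2}2\sum_{l=k}^dq^{2l}\ge\frac{\mu\alpha^2q^{2k}}{4(1-q^2)}=\frac{\Gamma q}{4(1+q)}\,q^{2(k-1)}\ge\frac\Gamma{16}q^{2(k-1)}\,.\qedhere
\]
\end{proof}

Suppose $\prog(\xx)=k-1<d$. Then $\nabla f_i(\xx)$ vanishes beyond coordinate $k$. Its $k$-th coordinate is $-\gamma_{ik}\psi_k'(x[k-1])$, which has modulus at most $3M\theta_k$. The oracle draws a fresh uniform $\zeta\in[0,1]$ and returns $\nabla f_i(\xx)$ with this coordinate multiplied by $1/\pi_k$ if $\zeta\le\pi_k$, and by $0$ otherwise. Here
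\begin{align}
\pi_k:=\min\Bigl\{1,\frac{9M^2\theta_k^2}{\sigma^2}\Bigr\}\le\frac{4\mu\sqrt\kappa\,\Gamma}{\sigma^2}\,q^{2(k-1)}\,,\label{eq:pi}
\end{align}
where we used $M(1-q)=\sqrt{qM\mu}\le\sqrt{L\mu/7}$. For $\sigma=0$ we set $\pi_k:=1$, and for $\prog(\xx)=d$ the oracle is exact. This oracle is unbiased, and its variance is at most $9M^2\theta_k^2(1-\pi_k)/\pi_k\le\sigma^2$.

\subsection{How Information Spreads}

Split each round into a query slot and a message slot. In each of the $2T$ slots, give each node an independent erasure coin and an independent uniform variable $\zeta$, whether or not they are used. We consider two kinds of \emph{tasks}.
\begin{itemize}
\item A \emph{transmission by $u$} succeeds in a slot if the coin of $u$ does not erase. This has probability $\omega$.
\item A \emph{discovery of $l$ by $u$} succeeds in a slot if the variable $\zeta$ of $u$ is at most $\pi_l$.
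\end{itemize}
A list of tasks is \emph{feasible} if its tasks succeed, in order, in strictly increasing slots. Sublists of feasible lists are feasible.

\begin{lemma}\label{lem:feasible}
For every $\lambda>0$, a fixed list of tasks with success probabilities $\rho_1,\dots,\rho_s$ is feasible with probability at most $e^{2\lambda T}\prod_{i=1}^s\frac{\rho_i}{\rho_i+\lambda}$.
\end{lemma}
\begin{proof}
Assign to each task the first successful slot after that of its predecessor. The waiting times $g_i\ge1$ are independent geometric variables, and the list is feasible exactly if $\sum_ig_i\le2T$. Now apply Markov's inequality to $e^{-\lambda\sum_ig_i}$, using $\E e^{-\lambda g_i}=\rho_i/(e^\lambda-1+\rho_i)\le\rho_i/(\rho_i+\lambda)$.
\end{proof}

\begin{lemma}\label{lem:witness}
Suppose a zero-respecting algorithm has $\prog(\xx_v^{\rm out})\ge k\ge1$. Then there are nodes $v_1,\dots,v_k$ and $v_{k+1}=v$, and self-avoiding paths from $v_l$ to $v_{l+1}$ (possibly of length zero), with two properties. First, for $l\le k$, $v_l\in\cA$ if $l$ is odd and $v_l\in\cB$ if $l$ is even. Second, the following list is feasible: for $l=1,\dots,k$, the discovery of $l$ by $v_l$, followed by one transmission for each edge of the $l$-th path, by the node at which that edge starts.
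\end{lemma}
\begin{proof}
The \emph{level} of a node is the largest value of $\prog$ among the vectors it has obtained so far. Suppose the level of $u$ first becomes at least $l\ge1$ in slot $t$. There are two cases.

If this is caused by a message from a neighbor $u'$, then $u'$ had level at least $l$ before slot $t$, and its transmission succeeded in slot $t$.

Otherwise it is caused by a query at a point with $\prog\le l-1$. By the definition of the oracle, this point has $\prog=l-1$, we have $\gamma_{ul}\ne0$, and the discovery of $l$ by $u$ succeeded in slot $t$. In particular, $u$ had level $l-1$ before slot $t$.

Start from $(u,l)=(v,k)$, and move to $(u',l)$ in the first case and to $(u,l-1)$ in the second, until $l=0$. The slots strictly decrease, so no node repeats for a fixed $l$. Reversing the sequence gives the claim.
\end{proof}

From now on let $\lambda:=6\omega/r$ and $\varphi:=\omega/(\omega+\lambda)$. By Bernoulli's inequality, $\varphi^r=(1+6/r)^{-r}\le\frac17$.

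After its first step, a self-avoiding path has a choice only at branch nodes. So at most $3\cdot2^{i+1}$ such paths have a given endpoint and a given length in $[ir,(i+1)r)$. For every node $u$, it follows that
\begin{align}
\sum_{\text{self-avoiding paths ending at }u}\varphi^{\,\rm length}\le6r\sum_{i\ge0}\Bigl(\frac27\Bigr)^i\le9r\,.\label{eq:paths}
\end{align}

\begin{lemma}\label{lem:three}
For $k\ge1$, the probability that $\prog(\xx_v^{\rm out})\ge k$ is at most each of
\[
\text{(a)}\ \ \frac{2nT\pi_1}k\,,\qquad\text{(b)}\ \ 2e^{2\lambda T}\Bigl(\frac37\Bigr)^{k-1}\,,\qquad\text{(c)}\ \ e^{2\lambda T}\prod_{l=1}^k\frac{9r\pi_l}\lambda\,.
\]
\end{lemma}
\begin{proof}
We bound the probability that a list as in Lemma~\ref{lem:witness} exists.

(a) Since $\pi_l\le\pi_1$, at least $k$ of the $2nT$ variables $\zeta$ must be at most $\pi_1$. Apply Markov's inequality.

(b) Call a node a \emph{mark} if its height is a multiple of $r$. The marks cut the graph into \emph{segments} of $r$ edges, and each mark is an end of at most three segments. Concatenate the $k$ paths into one walk that ends at $v$. Whenever this walk passes from one mark to a different next mark, it crosses all $r$ edges of a segment in order, possibly with other steps in between.

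Each of the first $k-1$ paths joins $\cA$ and $\cB$, so it visits marks of heights $r$ and $2r$. Hence the walk makes at least $k-1$ such crossings. Its last mark is $v$ or an end of the segment containing $v$. So there are at most $2\cdot3^{k-1}$ possibilities for the last $k-1$ crossings. Each possibility is a fixed list of $r(k-1)$ transmissions, which by Lemma~\ref{lem:feasible} is feasible with probability at most $e^{2\lambda T}7^{-(k-1)}$.

(c) By Lemma~\ref{lem:feasible}, a fixed choice of the $k$ paths gives a feasible list with probability at most $e^{2\lambda T}\varphi^{\,\rm total\ length}\prod_l(\pi_l/\lambda)$. Sum over the first path given its endpoint $v_2$, then over the second given $v_3$, and so on, using~\eqref{eq:paths} each time.
\end{proof}

\subsection{Completing the Proofs}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We make three choices of $(\Gamma,k)$, and in each we take $d$ so large that $q^{2(d-k+1)}\le\frac12$. Each choice has $3\Gamma\le\cE$, because $\cE\ge\sigma^2/(\mu T_0)$ and $T\ge T_0$. Each also makes one of the bounds in Lemma~\ref{lem:three} at most $\frac12$. Lemma~\ref{lem:instance} then gives $\cE_0\le\cE$ and
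\[
\E f(\xx_v^{\rm out})-f^\star\ge\frac\Gamma{32}\,e^{-2\chi(k-1)}\,.
\]
By~\eqref{eq:r} and~\eqref{eq:chi}, $\chi\lambda=\cO(1/T_0)$ and $\chi\le\ln3$. If $\sigma=0$, only the second choice is needed.

\emph{First term.} Take $\Gamma:=\sigma^2/(16\mu nT)$ and $k:=\lceil\sqrt\kappa\rceil$. By~\eqref{eq:pi}, bound~(a) is at most $\frac12$. Here $2\chi(k-1)\le10$.

\emph{Second term.} Take $\Gamma:=\cE/3$ and $k:=\lceil3\lambda T\rceil+3$. Since $(3/7)^3\le e^{-2}$, bound~(b) is at most $2(3/7)^2\le\frac12$. Here $2\chi(k-1)=\cO(1+T/T_0)$.

\emph{Third term.} Take $\Gamma:=\sqrt\delta\,\sigma^2/(6\mu T_0)$ and $k:=1+\lceil\sqrt{(2\lambda T+1)/\chi}\,\rceil$. By~\eqref{eq:pi} and $r^2\le1/\delta$,
\[
\frac{9r\pi_l}\lambda\le\frac{6r^2\mu\sqrt\kappa\,\Gamma}{\omega\sigma^2}\,q^{2(l-1)}\le q^{2(l-1)}\,.
\]
So bound~(c) is at most $\exp\bigl(2\lambda T-\chi k(k-1)\bigr)\le e^{-1}$. Here $2\chi(k-1)=\cO(1+\sqrt{T/T_0})$, and $\Gamma\ge\sqrt\delta\,\sigma^2/(6\mu T)$.

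None of the three instances depends on $v$ or on the algorithm. The one with the largest lower bound satisfies~\eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lowergossip}]
Tracing messages backwards as in Lemma~\ref{lem:witness}, coordinate $i$ of $\xx_v^{\rm out}$ can be nonzero only if the transmissions along some self-avoiding path from $i$ to $v$ are feasible. By Lemma~\ref{lem:feasible} and~\eqref{eq:paths}, the expected number of such $i$ is at most $9re^{12\omega T/r}$. By~\eqref{eq:r}, this is at most $n/2$ under the stated condition on $T$, provided $c\le\sqrt{\delta_0}/24$. Every coordinate that is zero contributes $1/n^2$ to $\norm{\xx_v^{\rm out}-\overline\xx}^2$.
\end{proof}

\end{document}
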